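# The Price of an Arbitrary Leaving Arc in the Dual Simplex Algorithm for the Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin showed that a dual simplex algorithm for the maximum flow problem is equivalent to a primal one if, from their initial basis, it always removes a most infeasible arc. We show that no rule for the entering arc can make up for dropping this condition. We construct series-parallel networks with $m$ arcs on which every primal simplex algorithm performs at most $m$ pivots, while one adaptive leaving rule forces $m^{\Omega(\log m)}$ dual pivots under *every* entering rule. This holds even when the initial node potentials are optimal.

For optimal initial potentials we also prove an upper bound. An entering rule that is given an optimal flow limits every leaving rule to $m^{O(\log^2 m)}$ pivots on all networks, and to $m^{O(\log m)}$ pivots on planar networks, whatever the capacities.

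## 1. INTRODUCTION

A dual simplex pivot involves two choices. A *leaving rule* selects a basic arc that violates a flow bound, and an *entering rule* selects one of the arcs that pass the ratio test. In the maximum flow problem all arcs but one have zero cost, so the ratio test leaves the entering rule a great deal of freedom.

Goldfarb and Hao [1990] gave a primal simplex algorithm that solves a maximum flow problem with $n$ nodes and $m$ arcs in $O(nm)$ pivots. Ahuja and Orlin [1996] converted every primal simplex algorithm for the problem into a dual one with the same number of pivots. Their converse is restricted. The *generic* dual simplex algorithm may remove any infeasible arc, whereas their equivalence uses an arc of maximum infeasibility (their Invariant 3). We ask whether a good entering rule can keep the number of pivots polynomial without this restriction.

Earlier work on degenerate pivots either examines particular rules or controls both choices. Cunningham [1979] showed that two anti-cycling rules for the network simplex method admit exponentially long sequences of degenerate pivots. Disser et al. [2026] proved lower bounds for classes of pivot rules that use limited information about the input. When both choices are controlled, a linear number of pivots suffices for a feasibility problem (Fukuda and Terlaky [1999]) and at an optimal vertex (Kukharenko and Sanità [2023]). Black, Kafer and Sanità [2026] give related results for leaving a degenerate vertex along a prescribed edge. Our bounds concern the case in which only the entering arc is controlled, with no limit on the information used.

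We first construct series-parallel networks and a leaving rule that force $m^{\Omega(\log m)}$ pivots for every sequence of entering choices. The leaving rule is designed for these networks and reacts to earlier pivots. The run begins at the initial basis structure of Ahuja and Orlin, with any spanning tree and any upper bound $M$ on the maximum flow value. We even allow $M$ to equal that value, in which case the initial potentials are optimal. Every primal simplex algorithm solves the same networks in at most $m$ pivots.

We then show that, once the potentials are optimal, no example can do much better. Given an optimal flow, an entering rule can finish in $m^{O(\log^2 m)}$ pivots against every leaving rule. On planar networks it finishes in $m^{O(\log m)}$ pivots, which matches the lower bound. Since this rule needs an optimal flow, it marks a limit on lower bounds and is not a method for computing maximum flows. We know of no published counterpart of either bound.

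Section 2 fixes notation, and Section 3 describes the generic dual simplex algorithm. Sections 4 and 5 prove the lower and upper bounds, respectively.

## 2. PRELIMINARIES

Let $G=(N,A)$ be a directed network with source $s$, sink $t$, capacities $u_e\ge 0$, and $m=|A|$. The set $A$ includes a *return arc* $(t,s)$ of capacity $M$. We minimize $-x_{ts}$ over circulations $x$ with $0\le x\le u$. The word *circulation* by itself refers only to mass balance, so a circulation may violate the flow bounds.

We assume that the network without the return arc is connected, and denote its maximum flow value by $v^*$. The terms *planar* and *series-parallel* also refer to the network without the return arc. Ahuja and Orlin assume $M>v^*$. We allow $M\ge v^*$.

A *basis structure* $(\mathbf B,\mathbf L,\mathbf U)$ consists of a spanning tree $\mathbf B$ and a partition of the other arcs into those at zero and those at capacity. It determines a circulation $x$. It also determines, up to a constant, node potentials under which the arcs of $\mathbf B$ have zero reduced cost. It is *dual feasible* if the reduced costs are nonnegative on $\mathbf L$ and nonpositive on $\mathbf U$. The potentials are *optimal* if they solve the dual linear program.

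A *series-parallel network* is built from single arcs by series and parallel compositions of two networks, each having a source and a sink as its *terminals*. We fix one such construction and call the networks occurring in it *parts*. Two parts are either nested or arc-disjoint, and a part meets the rest of the network only at its terminals. Hence a simple $s$-$t$ path that uses an arc of a part traverses that part from terminal to terminal. Induction on the construction gives the following fact.

> **(SP)** Within a part, every simple path from its source to its sink uses only forward arcs.

Given a spanning tree of a series-parallel network, a part is *open* if its terminals are joined by a tree path inside it, and *closed* otherwise. The tree arcs of a closed part form two trees, one containing each terminal. The arcs of the part that join these trees form its *cut*. By (SP), they are all directed from the source side to the sink side.

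## 3. THE GENERIC DUAL SIMPLEX ALGORITHM

We regard the two *bounds* of an arc $e$ as the affine functions $x_e$ and $u_e-x_e$. A circulation *satisfies* a bound if the function is nonnegative there. For a basis structure with circulation $x$, let $H$ consist of the lower bounds of the arcs in $\mathbf L$ and the upper bounds of the arcs in $\mathbf U$.

Let $g$ be a bound of a basic arc. Mass balance across the fundamental cut of that arc gives coefficients $\lambda_h\in\{0,1,-1\}$ such that

$$g(x')=g(x)+\sum_{h\in H}\lambda_h\,h(x')\qquad\text{for every circulation }x'. \tag{1}$$

In a dual pivot, the leaving rule selects a bound $g$ with $g(x)<0$. The bounds $h$ with $\lambda_h=1$, and their arcs, are the *candidates*. The entering rule selects a candidate $h$ whose arc has the smallest absolute reduced cost, and $g$ replaces $h$ in $H$. A candidate of zero reduced cost can always be selected, and selecting it leaves the potentials unchanged. The algorithm stops when $x$ is feasible.

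The next lemma is immediate from (1).

**Lemma 1.** *Suppose that $g(x)<0$, and that a circulation $y$ satisfies $g$ and all bounds in $H$. Then some candidate $h$ has $h(y)>0$.*

In the *standard start* of Ahuja and Orlin, $\mathbf B$ is any spanning tree that avoids the return arc, and $\mathbf U=\{(t,s)\}$. As long as the return arc is nonbasic, its reduced cost is $-1$ and all other reduced costs are zero. It therefore enters only if it is the sole candidate. The dual objective value at the standard start is $-M$, so the potentials are optimal when $M=v^*$.

For comparison, consider the primal simplex algorithm on a series-parallel network with $M>v^*$. As in Ahuja and Orlin [1996], its basis consists of the return arc and two trees containing $s$ and $t$. By (SP), each pivot augments along a path of forward arcs. The entering arc thus comes from $\mathbf L$, and the leaving arc goes to $\mathbf U$. This proves the following form of the known fact that greedy augmentation works on series-parallel networks (Bein, Brucker and Tamir [1985]).

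**Lemma 2.** *On a series-parallel network with $M>v^*$, every primal simplex algorithm performs at most $m$ pivots from any feasible basis containing the return arc.*

## 4. A LOWER BOUND FOR ALL ENTERING RULES

We first analyze a game on a small series-parallel network. We then replace its arcs by paths, so that each move of the game becomes a dual pivot.

### The Threshold Game

A *skeleton* is a series-parallel network whose arcs we call *links*. Each link $e$ has a finite set $\Theta_e$ of nonnegative integer *thresholds*, with $0\in\Theta_e$. It also has a positive integer *weight* $w_e$, and the weights form an $s$-$t$ flow.

In a *position*, the *free* links form a spanning forest of two trees, one containing $s$ and the other $t$. Every other link is *pinned* at one of its thresholds. There is a unique vector $z$ that takes the pinned values and satisfies mass balance at all nodes other than $s$ and $t$. For each free link $e$ we have

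$$z_e=\sum_{f\text{ pinned}}\lambda_{ef}\,z_f , \tag{2}$$

where the coefficients $\lambda_{ef}\in\{0,1,-1\}$ depend only on the forest. The *player* has two kinds of moves.

**Raise.** The player moves a pinned link to a larger threshold.

**Pin.** The player pins a free link $e$ at a threshold $\theta>z_e$. The *opponent* then frees a previously pinned link $f$ with $\lambda_{ef}=1$.

The opponent always has a reply, because the positive vector $w$ also satisfies (2). A *zero position* is one in which all pinned values are zero.

Fix an integer $K\ge 2$, and let $D_k=2(2K+1)^k$. The skeleton $S_0$ is a single link with weight 1 and thresholds $\{0,1\}$. To obtain $S_{k+1}$ from $S_k$, replace every link $e$ by a link $e^0$ followed in series by two parallel links $e^1$ and $e^2$, called *twins*. Table 1 gives their data, with $D=D_k$.

| Link | Weight | Thresholds |
|---|---|---|
| $e^0$ | $2w_e$ | $\{0\}\cup\{(2j-1)Dw_e : 1\le j\le K\}$ |
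| $e^1,\ e^2$ | $w_e$ | $\Theta_e\cup\{2jDw_e : 1\le j\le K\}$ |

*Table 1. The links that replace a link $e$.*

By induction, $S_k$ has $3^k$ links and its weights form a flow of value $2^k$. Each link $e$ of $S_k$ has between 2 and $kK+2$ thresholds, all smaller than $D_kw_e$.

The player will run the game of $S_k$ on one twin from each pair, and use the other twin to store a large offset. Increasing the offsets makes the small thresholds available again. Since the twins are identical, the opponent gains nothing by choosing between them.

**Lemma 3.** *From any zero position of $S_k$, the player can make at least $K^k$ moves, whatever the opponent does.*

**Proof.** In $S_0$ the player raises the only link. Assume the claim for $S_k$, and let $D=D_k$.

We say that a position of $S_{k+1}$ *represents* a position of $S_k$ *at stage $j$* if the following hold for every link $e$ of $S_k$:

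1. The link $e^0$ is free.
2. One twin, the *spare*, is pinned at $2jDw_e$.
3. The other twin, the *active* one, is free if $e$ is free. Otherwise it is pinned at the same value as $e$.

Let $z$ and $z'$ be the vectors of the positions of $S_k$ and $S_{k+1}$. Then $z'$ equals $z_e$ on the active twin of $e$, and equals $z_e+2jDw_e$ on $e^0$. Indeed, these values agree with all the pins, and they satisfy mass balance because $w$ does.

*Simulating a move.* Let $1\le j\le K$. To simulate a raise of $e$, the player raises its active twin. To simulate pinning $e$ at $\theta$, the player pins its active twin at $\theta$. This is legal because that twin has value $z_e<\theta$. Equation (2) for this twin reads

$$z'_{\text{active twin of }e}=\sum_{f\text{ pinned}}\lambda_{ef}\,\bigl(z'_{f^1}+z'_{f^2}\bigr)-z'_{\text{spare of }e}.$$

The opponent must therefore free a twin of some link $f$ with $\lambda_{ef}=1$.

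**Case 1.** *The active twin of $f$ is freed.* The player does nothing further.

**Case 2.** *The spare of $f$ is freed.* The active twin of $f$ is pinned below $Dw_f$. The player raises it to $2jDw_f$, and the two twins exchange names.

In both cases, the new position represents the position of $S_k$ in which $e$ has been pinned and the opponent has made the legal reply $f$.

*Starting a stage.* Let $1\le j\le K$, and suppose that some position is represented at stage $j-1$. For every free link $e$ of $S_k$, the player raises the spare to $2jDw_e$. For every pinned link $e$, the player makes three moves.

(a) Pin $e^0$ at $(2j-1)Dw_e$. The value of $e^0$ is the sum of the values of the two pinned twins, which is less than $2(j-1)Dw_e+Dw_e$. So the move is legal, and the opponent must free one of these twins.

(b) Raise the other twin to $2jDw_e$. The free twin now has a negative value.

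(c) Pin the free twin at 0. Its value is that of $e^0$ minus that of the other twin, so the opponent must free $e^0$.

The resulting position represents a zero position of $S_k$ at stage $j$.

The same moves start stage 1 from any zero position of $S_{k+1}$. In such a position, the links replacing $e$ are in one of three states:

- The link $e^0$ and exactly one twin are free. We treat $e$ as free. Such links $e$ form a spanning forest of $S_k$ with two trees separating $s$ from $t$.
- The link $e^0$ is free and both twins are pinned. We treat $e$ as pinned and apply (a), (b) and (c).
- The link $e^0$ is pinned and exactly one twin is free. We treat $e$ as pinned and apply only (b) and (c).

In each of the stages $1,\dots,K$, the player simulates $K^k$ moves from a zero position of $S_k$. This gives at least $K^{k+1}$ moves. ♦

### The Network

Let $k\ge1$ and $\Lambda=2^{k+2}D_k$. Join two copies of $S_k$ in parallel between $s$ and $t$. Replace each link $e$ by a directed path, its *chain*, having one arc of capacity $\Lambda w_e-\theta$ for each $\theta\in\Theta_e$. Adding the return arc gives the network $G(k,K)$.

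This network is series-parallel and has no parallel arcs. Its capacities are positive integers no larger than $2^k\Lambda=8(8K+4)^k$, and

$$K\le m\le 2\cdot 3^k(kK+2)+1. \tag{3}$$

The flow $(\Lambda-D_k)w$ is feasible in both copies, so

$$M\ge v^*\ge 2^{k+1}(\Lambda-D_k). \tag{4}$$

All arcs of a chain carry the same flow, which we denote by $x_e$. A basis omits at most one arc from each chain. While the return arc is nonbasic, the links whose chains are entirely basic form a spanning tree of the doubled skeleton. We call these links *free*, and let $P$ be the $s$-$t$ path in this tree.

A link is *empty* if its chain has an arc in $\mathbf L$. It is *full* if its arc of capacity $\Lambda w_e$ is in $\mathbf U$.

**Lemma 4.** *From any standard start in $G(k,K)$, a leaving rule can reach a basis structure in which every link is free or full, whatever the entering choices. All leaving arcs exceed their capacities, and the return arc does not enter.*

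**Proof.** We maintain the following property, in which parts are those of the doubled skeleton.

**Invariant.** *Every link is free, empty or full. Every closed part that contains an empty link has an empty link in its cut.*

The invariant holds initially, since every link that is not free is empty.

Suppose that an empty link remains. Among the parts that are traversed by $P$ and contain an empty link, choose a minimal one, $X$. It is not a single link, because links of $P$ are free. It is not a series composition, because $P$ would traverse both constituents. Hence $X$ is the parallel composition of a part $X_1$ traversed by $P$ and a closed part $X_2$. By minimality, $X_1$ has no empty link. Thus $X_2$ has one, and by the invariant it has one in its cut.

Let $e$ be a link of $P$ in $X_1$, and let $C$ be its fundamental cut in the skeleton, including $e$ itself. Then $C$ contains the cut of $X_2$, and so contains an empty link. By (SP), all links of $C$ are forward. Their flows therefore sum to $M$, and their weights sum to $2^{k+1}$. Using (4), we obtain

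$$x_e-\Lambda w_e=M-2^{k+1}\Lambda+\Lambda\sum_{f\in C,\ f\text{ empty}}w_f\ \ge\ \Lambda-2^{k+1}D_k>0.$$

The leaving rule selects the arc of capacity $\Lambda w_e$ in the chain of $e$. The candidates are the return arc and the nonbasic arcs of the empty links in $C$. By the ratio test, some empty link $f\in C$ becomes free, while $e$ becomes full.

To check the invariant, let $Y$ be a part that is closed after the pivot and contains an empty link. The link $f$ lies on the new $s$-$t$ path, so $f\notin Y$. If $e\notin Y$, then nothing in $Y$ has changed. If $e\in Y$, then $Y$ contains $X$, because the parts containing $e$ are nested and $X_1$ has no empty link. The cut of $Y$ is then $C\cap Y$. It includes the cut of $X_2$, which still has an empty link.

Each pivot reduces the number of empty links by one, so eventually none remains. ♦

### The Lower Bound

**Theorem 1.** *There is a leaving rule for $G(k,K)$ such that, for every $M\ge v^*$, every standard start and every sequence of entering choices, the dual simplex algorithm performs at least $K^k$ pivots. During these pivots the return arc stays in $\mathbf U$, and every leaving arc exceeds its capacity. For $K=3^k$, the capacities have $O(\log^2 m)$ bits and the number of pivots is at least*

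$$m^{(1/4-o(1))\log_3 m}.$$

**Proof.** First apply Lemma 4. Exactly one of the two copies of $S_k$ is then closed. All further leaving arcs will be selected in this copy.

For its links, put $z_e=\Lambda w_e-x_e$. Regard $e$ as pinned at $\theta$ when its arc of capacity $\Lambda w_e-\theta$ is in $\mathbf U$. The closed copy is then in a zero position of the threshold game. The upper bound of the arc with threshold $\theta$ is the function $z_e-\theta$, so this arc exceeds its capacity exactly when $\theta>z_e$.

Suppose that such an arc leaves. If $e$ is pinned, the only candidate is the nonbasic arc of the same chain, and the pivot is a raise. If $e$ is free, equation (1) is equation (2) up to constant terms. The candidates are then the nonbasic arcs of the links $f$ with $\lambda_{ef}=1$, and the pivot is a pin with the entering rule as opponent. In neither case is the return arc or an arc of the other copy a candidate.

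Lemma 3 now gives $K^k$ pivots. For $K=3^k$ this number is $3^{k^2}$, and (3) gives $k\le\log_3 m\le 2k+O(\log k)$. ♦

The construction also shows what happens when maximum infeasibility is relaxed by a polynomial factor. Fix $k$, let $K$ grow, and let $M$ be an integer between $v^*$ and $2v^*$. Then $m=\Theta(K)$, and all flows in the run are integers of magnitude $O(K^k)$. Each leaving arc therefore has an $\Omega(m^{-k})$ fraction of the maximum infeasibility, and every entering rule performs $\Omega(m^k)$ pivots.

## 5. AN UPPER BOUND AT OPTIMAL POTENTIALS

We now let $G$ be an arbitrary network. Our entering rule steers by a reference solution, which it moves until a bound becomes tight. This device appears in Fukuda and Terlaky [1999] and Kukharenko and Sanità [2023], where it is used to make both choices of a pivot. We have no control over the leaving arc, so we keep a hierarchy of reference solutions. Each one differs from its predecessor along many arc-disjoint cycles.

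### Disjoint Cycles

Cycles in this section ignore arc directions. The *cycle rank* of a graph is its number of arcs, minus its number of nodes, plus its number of components. Put $\gamma=5$ if $G$ is planar, and $\gamma=2\lceil\log_2 m\rceil$ otherwise. The next lemma uses the classical argument of Erdős and Pósa [1962].

**Lemma 5.** *A subgraph of $G$ that avoids the return arc and has cycle rank $d$ contains at least $d/\gamma$ arc-disjoint cycles.*

**Proof.** It suffices to find, when $d>0$, a cycle whose deletion lowers the cycle rank by at most $\gamma$. Repeatedly delete nodes of degree at most one. If some component is now a cycle, take it.

Otherwise, suppress the nodes of degree two. This gives a multigraph with the same cycle rank and minimum degree at least three. If it is planar, Euler's formula gives a cycle with at most five edges. In general, if it had no cycle with at most $2r$ edges, a breadth-first search to depth $r$ would reach at least $1+3(2^r-1)$ distinct nodes. This is impossible for $r=\lceil\log_2 m\rceil$, since there are at most $2m/3$ nodes.

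The multigraph therefore has a cycle with at most $\gamma$ edges. Deleting the corresponding cycle of the subgraph lowers the cycle rank by at most $\gamma$. ♦

### Guides

A *guide* for a dual feasible basis structure is a pair $(y,Z)$, where $y$ is a circulation and $Z\subseteq H$, such that:

1. $y$ satisfies every bound in $H$.
2. Every bound in $Z$ vanishes at $y$.
3. $Z$ contains every bound in $H$ whose arc has nonzero reduced cost.

The circulation $y$ need not be feasible. The *dimension* of the guide is $|H\setminus Z|$.

Suppose that $y$ satisfies the leaving bound. By Lemma 1, there is a candidate outside $Z$. Any such candidate has zero reduced cost and may enter. After this pivot, $(y,Z)$ is still a guide of the same dimension.

**Lemma 6.** *Let $(y,Z)$ be a guide of dimension $d$, and let $\ell\ge0$ be an integer with $d(1-1/\gamma)^\ell<1$. There is an entering rule that selects only candidates outside $Z$ and under which every run whose leaving bounds are all satisfied by $y$ has at most $(m+1)^\ell-1$ pivots.*

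**Proof.** If $d=0$, then $x=y$, so $y$ satisfies no bound that $x$ violates. The run is then empty. This covers $\ell=0$, and we proceed by induction on $\ell$, assuming $d>0$.

Let $F$ consist of the basic arcs and the $d$ nonbasic arcs whose bounds lie in $H\setminus Z$. It has cycle rank $d$, and all its arcs have zero reduced cost. If the return arc is nonbasic, its reduced cost is $-1$, so it is not in $F$. If it is basic, the other arcs of its fundamental cut have reduced cost $\pm1$, so it is a bridge of $F$. In either case, Lemma 5 gives arc-disjoint cycles $Q_1,\dots,Q_q$ in $F$ with $q\ge d/\gamma$. Let $\chi_i$ be a unit circulation around $Q_i$.

For each $i$, consider the numbers $\alpha$ for which $y+\alpha\chi_i$ satisfies all bounds in $H$. They form a closed interval containing 0. It is not the whole line, because $Q_i$ contains a nonbasic arc. Let $\alpha_i$ be a finite endpoint, and let $h_i\in H$ be a bound on an arc of $Q_i$ that vanishes at $y+\alpha_i\chi_i$. Define

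$$y'=y+\sum_{i=1}^q\alpha_i\chi_i,\qquad Z'=Z\cup\{h_1,\dots,h_q\}. \tag{5}$$

The cycles are arc-disjoint and avoid the arcs of $Z$. Hence $(y',Z')$ is a guide of dimension $d-q\le d(1-1/\gamma)$.

We maintain both guides. Let $g$ be the next leaving bound, which by assumption is satisfied by $y$.

**Case 1.** *The circulation $y'$ satisfies $g$.* We follow the entering rule supplied by the induction hypothesis for $(y',Z')$. Both pairs remain guides.

**Case 2.** *The circulation $y'$ violates $g$.* Then $y$ and $y'$ differ on the arc of $g$, so this arc lies on exactly one cycle $Q_i$. Move $\alpha_i$ toward zero until $g(y')=0$, updating $y'$ by (5). This happens no later than $\alpha_i=0$.

On every arc, the new value of $y'$ lies between its old value and the value of $y$. The new $y'$ therefore satisfies every bound that both $y$ and the old $y'$ satisfied. In particular, it satisfies all of $H$. The bounds in $Z'\setminus\{h_i\}$ still vanish at $y'$, since their arcs are not on $Q_i$.

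By Lemma 1, some candidate $h$ has $h(y')>0$, and we select it. It does not belong to $Z'\setminus\{h_i\}$, so it lies outside $Z$. After the pivot we redefine $h_i$ to be $g$. The pair $(y,Z)$ is still a guide, and (5) again defines a guide of dimension $d-q$. We restart the inductive rule with this new guide.

To count the pivots, consider the bounds that $y$ satisfies and $y'$ violates. Initially there are at most $m$ of them, since $y'$ violates at most one bound of each arc. Case 1 leaves this set unchanged. Case 2 removes $g$ from it and adds nothing. Thus Case 2 occurs at most $m$ times.

The remaining pivots form at most $m+1$ stretches of Case 1. By induction, each stretch has at most $(m+1)^{\ell-1}-1$ pivots. The total is at most

$$m+(m+1)\bigl((m+1)^{\ell-1}-1\bigr)=(m+1)^\ell-1.\qquad ♦$$

### The Upper Bound

**Theorem 2.** *Suppose that the dual simplex algorithm starts at a dual feasible basis structure whose potentials are optimal. There is an entering rule, using an optimal flow, under which every leaving rule terminates in fewer than $(m+1)^{1+\gamma\ln m}$ pivots. This bound is $m^{O(\log m)}$ for planar networks and $m^{O(\log^2 m)}$ for all networks.*

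**Proof.** Let $y$ be an optimal flow, and let $Z$ consist of the bounds in $H$ whose arcs have nonzero reduced cost. By complementary slackness, these bounds vanish at $y$. So $(y,Z)$ is a guide, of some dimension $d\le m$. Since $y$ is feasible, it satisfies every possible leaving bound.

For $\ell=\lfloor\gamma\ln m\rfloor+1$ we have $d(1-1/\gamma)^\ell\le m\,e^{-\ell/\gamma}<1$. Lemma 6 therefore bounds the entire run. ♦

Series-parallel networks are planar, and Theorem 1 with $M=v^*$ starts at optimal potentials. From optimal potentials, the best entering rule against the worst leaving rule therefore performs $m^{\Theta(\log m)}$ pivots in the worst case, both on series-parallel networks and on planar networks with at most $m$ arcs. On general networks the exponent lies between $\Omega(\log m)$ and $O(\log^2 m)$, and we have not closed this gap.
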